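# TIGHT DETERMINISTIC BOUNDS FOR LEARNING-AUGMENTED ACKNOWLEDGMENT UNDER GLOBAL MAXIMUM LATENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work on learning-augmented acknowledgment charges every batch of packets for its longest delay. Under that objective, accurate next-arrival predictions give near-optimal performance and compact predictions cannot. We ask how far these results extend to the objective of Albers and Bals, which adds the worst delay of the *entire input* to the number of acknowledgments. Our competitive ratios allow an additive constant.

We determine the exact deterministic consistency–robustness tradeoff for robustness at least 2. For $\lambda\in(0,1]$, the best consistency at robustness $1+1/\lambda$ is
$$\kappa(\lambda)=\frac{9+6\lambda}{9+(12-\pi^2)\lambda}.$$
A prediction of two numbers attains it, and no prediction of any size improves it.

We also show that the two kinds of prediction exchange roles. With error-free advice taking $k$ values, the optimal deterministic ratio is $1+(\frac23+o(1))\frac{\ln k}{k}$ as $k\to\infty$. Perfect knowledge of the next arrival, or of sublinearly many future arrivals, leaves it at the prediction-free value $\pi^2/6$.

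## 1 INTRODUCTION

In the online acknowledgment problem (Dooly et al., 2001), packets arrive over time and one acknowledgment clears all pending packets. Waiting saves acknowledgments but adds latency.

Anonymous (2026) studies this problem with predictions, motivated by tail latency and min–max fairness. The objective there, $f_{\max}$, sums the longest delays of the individual batches. Given next-arrival predictions, their algorithm $\text{Augmented}_{\text{Alarm}}(\lambda)$ is $(1+\lambda)$-consistent and $(1+1/\lambda)$-robust. They also show that sublinear advice cannot give a deterministic ratio below $1.17$.

A guarantee for $f_{\max}$ says little about the most delayed packet. Suppose one unit of delay costs as much as one acknowledgment, and $n$ packets arrive half a unit apart. With perfect predictions, $\text{Augmented}_{\text{Alarm}}(\lambda)$ acknowledges only at the end, as does the $f_{\max}$ optimum. The first packet waits at least $(n-1)/2$, although $O(\sqrt n)$ acknowledgments would keep every delay within $\sqrt n$.

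We therefore ask whether the guarantees can be strengthened to cover the worst latency itself. We use the objective of Albers & Bals (2005), written $f_\infty$: the number of acknowledgments plus the largest delay of any packet. The table compares the two objectives for deterministic algorithms. Bold entries are proved here, with additive constants allowed in the ratios.

| Information | Per-batch maximum $f_{\max}$ | Global maximum $f_\infty$ |
|---|---|---|
| None | $2$ | $\pi^2/6$ |
| Exact next arrival | $1$ | **still** $\boldsymbol{\pi^2/6}$ |
| Error-free advice with $k$ values | at least $1.17$ | $\boldsymbol{1+(\frac23+o(1))\frac{\ln k}{k}}$ |
| Untrusted predictions, robustness $1+1/\lambda\ge2$ | consistency $1+\lambda$ is attainable | **best consistency is** $\boldsymbol{\kappa(\lambda)}$ |

**Contributions.** All results concern $f_\infty$.

- For $\lambda\in(0,1]$, we give a deterministic algorithm with robustness at most $1+1/\lambda$ and consistency $\kappa(\lambda)$. Its cost bound grows linearly with the prediction error (Theorem 5.1). At robustness 2, the consistency is about $1.348$.
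- We prove a matching lower bound for every deterministic algorithm and every form of prediction, including a forecast of the whole input (Theorem 5.4).
- We determine the optimal deterministic ratio with $k$ advice values as $k\to\infty$, including the leading constant (Theorem 6.1). Moreover, $O(\log(1/\varepsilon))$ untrusted bits bring the consistency within $\varepsilon$ of the above tradeoff (Corollary 6.2).
- We show that lookahead can be removed from any algorithm, input by input, at a small multiplicative loss plus an additive loss proportional to the lookahead (Theorem 7.1). Hence deterministic algorithms with sublinear lookahead cannot beat $\pi^2/6$ (Corollary 7.2).

We do not determine the tradeoff for robustness between $\pi^2/6$ and 2, or for randomized algorithms.

## 2 Related Work

**Online acknowledgment and latency objectives.** Dooly et al. (2001) proved that 2 is the optimal deterministic ratio for both total delay and $f_{\max}$. Albers & Bals (2005), the closest work technically, introduced $f_\infty$ and proved that its optimal deterministic ratio is $\pi^2/6$. Their algorithm delays the $i$th batch in proportion to $i$. We use this idea, and Lemmas 4.1 and 4.2 adapt their counting argument. Bhore et al. (2026) obtain ratio 2 for the maximum, over batches, of any monotone delay function.

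**Lookahead and advice.** Knowing the next arrival suffices for optimality under $f_{\max}$ (Dooly et al., 2001). Imreh & Németh (2007) consider lookahead over a time window, and Christou et al. (2026) study lookahead in online batching. Mikkelsen (2016) shows that sublinear advice is no stronger than randomization for many problems whose costs add over repetitions. Under $f_\infty$, latency is paid only once.

An excess ratio of order $(\log k)/k$ also occurs in online bidding with advice (Angelopoulos & Kamali, 2023). Our advice upper bound borrows the interleaved geometric sequences used there. Our lower bound needs a different argument, since acknowledgment algorithms can adapt to the input.

**Learning-augmented online algorithms.** We follow the consistency–robustness framework of Lykouris & Vassilvitskii (2021) and Purohit et al. (2018), including the standard device of falling back on a safe rule. Angelopoulos et al. (2020) introduced untrusted advice. Bamas et al. (2020) and Im et al. (2023) use predictions for total delay. Anonymous (2026) and Lu et al. (2026) use them for per-batch maximum delay.

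**Our focus.** We know of no earlier bounds for $f_\infty$ with predictions or advice. We seek limits that hold however the prediction is designed.

## 3 Model and Preliminaries

An input $\sigma$ consists of arrival times $a_1<\dots<a_n$, with $n\ge1$. An acknowledgment at time $t$ clears all packets that have arrived by $t$. A solution with $m$ acknowledgments and largest delay $\Lambda$ costs $m+\Lambda$. The weighted cost $\rho m+(1-\rho)\Lambda$ reduces to this by rescaling time and cost.

**Offline optimum and performance measures.** Let $N_\sigma(x)$, or simply $N(x)$, be the least number of closed intervals of length $x$ covering $\sigma$. Then
$$\mathrm{OPT}(\sigma)=\min_{x\ge0}\big(x+N_\sigma(x)\big).$$
We call a minimizer an *optimal latency*. We have $1\le\mathrm{OPT}\le n$, and passing to a prefix cannot increase OPT.

The *competitive ratio* is the infimum of all $\gamma$ such that $\mathrm{ALG}\le\gamma\,\mathrm{OPT}+C$, for some $C$ independent of the input and the prediction. Anonymous (2026) uses the *strict* ratio, where $C=0$. Our lower bounds also hold under that convention.

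**Lemma 3.1.** *(a) If $x$ is an optimal latency, then $\mathrm{OPT}\ge\frac32x$. (b) If $\sigma$ consists of a prefix $\alpha$ and a suffix $\tau$, then*
$$N_\alpha(x)+N_\tau(x)-1\le N_\sigma(x)\le N_\alpha(x)+N_\tau(x).$$

*Proof.* Halving every interval gives $x+N(x)\le x/2+2N(x)$, so $N(x)\ge x/2$. For (b), a cover induces a partition into consecutive groups, and at most one group meets both parts. □

**Learning-augmented model.** Before the first arrival, the algorithm receives a prediction from an arbitrary set. Each input has a designated perfect prediction. *Consistency* is the competitive ratio under perfect predictions, and *robustness* is the ratio over all predictions. Predictions revealed gradually are a special case.

**Prediction error.** Our algorithm receives a latency $d\ge0$ and a number of acknowledgments $\hat m$. The error of this pair is
$$\eta=|\hat m-N(d)|+\big(d+N(d)-\mathrm{OPT}\big).$$
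It is zero exactly when the pair describes an optimal solution.

**Notation.** Throughout,
$$\theta=\sum_{q\ge1}\frac1{q(q+1)^2}=2-\frac{\pi^2}6\approx0.3551,\qquad \kappa(\lambda)=\frac{3+2\lambda}{3+2\theta\lambda}.$$
Constants in $O(\cdot)$ are absolute.

## 4 Timer Family of Algorithms

A *timer algorithm* opens batch $i$ when a packet arrives, at time $s_i$, and finds nothing pending. It chooses a timer $D_i$ and acknowledges at time $s_i+D_i$. Later arrivals do not reset the timer. Thus $s_{i+1}-s_i>D_i$, and $m$ batches cost $m+\max_iD_i$.

Two counting lemmas describe points whose gaps grow linearly.

**Lemma 4.1** (Appendix §A.1)**.** *Let $1\le h\le t$ be integers, and let $y_h<\dots<y_t$ satisfy $y_{i+1}-y_i\le xi/t$. Then $\theta t+O(\sqrt t)$ intervals of length $x$ suffice to cover these points.*

**Lemma 4.2** (Appendix §A.1)**.** *Let $\lambda\in(0,1]$, $d\ge0$ and $p\in\{1,2\}$. Let $y_1<\dots<y_n$ satisfy $y_{i+1}-y_i>\min\{i/\lambda,d/p\}$. If $N$ intervals of length $d$ cover these points, then*
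$$n\le pN+(1-p\theta)\lambda d+O(\sqrt d+1).$$

Let $V_i$ be the offline optimum of the prefix ending at $s_i$. A long timer forces this value to grow.

**Lemma 4.3.** *Every timer algorithm satisfies $V_{i+1}\ge\min\{V_i+1,\frac32D_i\}$.*

*Proof.* Let $x$ be an optimal latency for the prefix ending at $s_{i+1}$. If $x>D_i$, apply Lemma 3.1(a). Otherwise, the interval covering $s_{i+1}$ lies entirely after $s_i$. Deleting it leaves a cover of the shorter prefix. □

## 5 $\text{Capped}_{\text{Timer}}(\lambda)$: A Pareto-Optimal Algorithm

Fix $\lambda\in(0,1]$. Adopting the predicted latency at once is unsafe, because the input may end early. The algorithm therefore raises its timer gradually up to a cap. When few acknowledgments are predicted, the cap is only *half* the predicted latency. A guard overrides the cap if the algorithm sends too many acknowledgments.

> **$\text{Capped}_{\text{Timer}}(\lambda)$ Algorithm**
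>
> Given $(d,\hat m)$, let $p=1$ if $\hat m\ge(\frac12+\theta\lambda)d$, and $p=2$ otherwise. Set the cap $c=d/p$ and the schedule $T_i=\min\{i/\lambda,c\}$. On opening batch $i$, compute $V_i$.
>
> - **Scheduled timer.** If $V_i\ge\frac34(i+1)$, set $D_i=T_i$.
> - **Guard.** Otherwise, set $D_i=\max\{T_i,(i+1)/2\}$.

### 5.1 Competitive Analysis of $\text{Capped}_{\text{Timer}}(\lambda)$

**Theorem 5.1.** *For $\lambda\in(0,1]$, every input, and every prediction with error $\eta$,*
$$\mathrm{ALG}\le\min\Big\{\kappa(\lambda)\,\mathrm{OPT}+O\big(\eta+\sqrt{\mathrm{OPT}}\big),\ \ (1+1/\lambda)\,\mathrm{OPT}+1\Big\}.$$

For later use, we allow any *$\lambda$-schedule*: a sequence $0=T_0\le T_1\le\cdots$ with increments at most $1/\lambda$. Its *guarded algorithm* chooses $D_i$ by the two rules above. Let $m$ be its number of batches. Theorem 5.1 follows from the next two lemmas, with $i_0=0$ and $T_m\le c$.

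**Lemma 5.2.** *The guarded algorithm of any $\lambda$-schedule has $m\le\frac43\mathrm{OPT}$ and costs at most $(1+1/\lambda)\mathrm{OPT}+1$.*

*Proof.* Put $r=1+1/\lambda$. We prove by induction that
$$V_i\ge\tfrac34i\qquad\text{and}\qquad i+T_i\le rV_i+1.$$
Both hold for $i=1$, since $V_1=1$.

If batch $i$ uses the scheduled timer, then $V_{i+1}\ge V_i\ge\frac34(i+1)$. If it uses the guard, Lemma 4.3 gives $V_{i+1}\ge\min\{V_i+1,\frac34(i+1)\}=\frac34(i+1)$. This proves the first inequality.

The left side of the second inequality grows by at most $r$ per step, so that inequality is preserved when $V_{i+1}\ge V_i+1$. Otherwise, Lemma 4.3 gives $T_i\le D_i\le\frac23V_{i+1}$. Hence
$$i+1+T_{i+1}\le\tfrac43V_{i+1}+\tfrac23V_{i+1}+1/\lambda\le rV_{i+1}+1,$$
where the last step uses $(1/\lambda-1)(V_{i+1}-1)\ge0$.

The total cost is at most $m+\max\{T_m,(m+1)/2\}\le\max\{rV_m+1,\,2V_m+\frac12\}$. Finally, $r\ge2$ and $V_m\le\mathrm{OPT}$. □

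**Lemma 5.3.** *Let $(d,\hat m)$ have error $\eta$ and cap $c=d/p$, and let $i_0\ge0$ be an integer. Suppose a $\lambda$-schedule satisfies $T_i\ge\min\{(i-i_0)/\lambda,c\}$ for all $i>i_0$. Then its guarded algorithm costs at most*
$$\kappa(\lambda)\,\mathrm{OPT}+(T_m-c)+O(E),\qquad\text{where } E=\eta+i_0+\sqrt{\mathrm{OPT}}.$$

*Proof.* Write $\kappa=\kappa(\lambda)$, $N=N_\sigma(d)$ and $N_0=(\frac12+\theta\lambda)d$. Since $d+N\le\mathrm{OPT}+\eta$, we have $\sqrt d+1=O(E)$.

*Counting acknowledgments.* Fix $i\le m$, and let $\alpha$ be the prefix ending at $s_i$. Lemma 4.2, applied to $s_{i_0+1},\dots,s_i$, gives
$$i\le pN_\alpha(d)+(1-p\theta)\lambda d+O(E).\tag{1}$$
This also holds trivially for $i\le i_0$. Taking $i=m$ gives $m+c\le F(N)+O(E)$, where
$$F(N)=d/p+pN+(1-p\theta)\lambda d.$$
For both values of $p$, we have $F(N_0)=(\frac32+\lambda)d=\kappa\cdot(d+N_0)$. Therefore
$$F(N)-\kappa\cdot(d+N)=(p-\kappa)(N-N_0).$$
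Since $1\le\kappa\le2$, the choice of $p$ ensures $(p-\kappa)(\hat m-N_0)\le0$. The right side is thus at most $|N-\hat m|\le\eta$, and
$$m+c\le\kappa\,\mathrm{OPT}+O(E).\tag{2}$$

*Bounding the effect of the guard.* We claim that every $i\le m$ satisfies
$$i\le\tfrac65V_i+O(E).\tag{3}$$
Let $x$ be an optimal latency for $\alpha$, and let $\tau$ be the rest of the input.

**Case (I): $x\le c$.** The packets $s_j$ with $i_0+\lambda x<j\le i$ are more than $x$ apart. Hence $V_i\ge x+i-i_0-\lambda x\ge i-i_0$.

**Case (II): $x>c$.** An interval of length $d$ is covered by $p$ intervals of length $x$. By Lemma 3.1(b),
$$d+N-\eta\le\mathrm{OPT}\le V_i+N_\tau(x)\le V_i+pN_\tau(d)\le V_i+p\big(N-N_\alpha(d)+1\big).$$
Combining this with (1) yields
$$i\le V_i+(p-1)N-d+(1-p\theta)\lambda d+O(E).$$

- *(IIa)* If $p=1$, this gives $i\le V_i+O(E)$.
- *(IIb)* If $p=2$, then $N\le N_0+\eta$, so $i\le V_i+\big((1-\theta)\lambda-\frac12\big)d+O(E)$. The coefficient of $d$ is less than $\frac3{20}$. Also $d<2x\le\frac43V_i$ by Lemma 3.1(a). This gives (3).

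If batch $i$ uses the guard, then (3) implies $i\le\frac9{10}(i+1)+O(E)$, so $i=O(E)$. Every timer is therefore at most $T_m+O(E)$. Together with (2), this proves the lemma. □

No richer prediction improves on Theorem 5.1.

**Theorem 5.4** (Appendix §A.2)**.** *Let $\lambda>0$. Whatever its predictions encode, a deterministic algorithm with robustness at most $1+1/\lambda$ has consistency at least $\kappa(\lambda)$.*

**Proof sketch.** The input begins with about $\lambda d$ packets whose gaps grow linearly to $d$. Robustness forces the algorithm to acknowledge them separately, while about $\theta\lambda d$ intervals of length $d$ cover them. A closing sequence then makes every solution pay at least $\frac32d$ more, which is about what a solution with latency $d$ pays.

**Consistency–Robustness Tradeoff.** Since $\kappa$ is strictly increasing, the two theorems combine as follows.

**Corollary 5.5.** *For $\lambda\in(0,1]$, $\text{Capped}_{\text{Timer}}(\lambda)$ is $\kappa(\lambda)$-consistent and $(1+1/\lambda)$-robust. This pair is Pareto-optimal among deterministic algorithms with arbitrary predictions.*

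**Smoothness.** Theorem 5.1 also handles $\ell_\infty$ errors in arrival times. Suppose a forecast of the whole input places every arrival within a known tolerance $\delta$, and let $(d',m')$ be optimal for the forecast. Widening intervals shows that $N_\sigma(d'+2\delta)\le m'$ and $d'+m'\le\mathrm{OPT}+2\delta$. So the pair $(d'+2\delta,m')$ has $\eta\le4\delta$. The inaccuracy adds $O(\delta)$ to the bound, regardless of the number of packets.

## 6 Power of Compact Predictions

A deterministic algorithm with error-free advice taking $k$ values is a family of $k$ deterministic online algorithms. On each input it pays the cost of the best member. Let $\mathrm{CR}_k$ be the infimum of the competitive ratios of such families.

**Theorem 6.1** (Appendix §§A.3–A.4)**.** *As $k\to\infty$,*
$$\mathrm{CR}_k=1+\Big(\frac23+o(1)\Big)\frac{\ln k}{k}.$$
*The same formula holds for strict competitive ratios.*

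Thus $\log_2(1/\varepsilon)+\log_2\log_2(1/\varepsilon)\pm O(1)$ bits are necessary and sufficient for ratio $1+\varepsilon$, independently of $n$.

**Proof sketch.** By Lemma 3.1(a), it suffices to guess an optimal latency within a factor $1+\frac32\varepsilon$. One algorithm can serve many guesses if they differ by factors of roughly $1/\varepsilon$. This leads to about $\frac{2}{3\varepsilon}\ln\frac1\varepsilon$ algorithms.

The lower bound must handle algorithms that revise their guesses, and algorithms that recover the cost of a large latency by saving acknowledgments. A cheap first stage commits each algorithm to one narrow window of latencies. The adversary then probes the least populated window from above, leaving each position as soon as a new algorithm accepts it. It finishes at a position that no new algorithm accepts.

The advice can also be made safe against errors.

**Corollary 6.2** (Appendix §A.3)**.** *For $\lambda\in(0,1]$ and $\varepsilon\in(0,\frac12]$, there is a deterministic algorithm with $O(\log(1/\varepsilon))$ untrusted advice bits, robustness at most $1+1/\lambda$, and consistency at most $\kappa(\lambda)+\varepsilon$.*

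## 7 Limitations of Next-Arrival Predictions

Let $L$ be a nondecreasing function with positive integer values. An algorithm has *lookahead $L$* if, when packet $j$ arrives, it learns $a_{j+1},\dots,a_{j+L(j)}$ exactly. Nonexistent arrivals are reported as $+\infty$. Perfect next-arrival predictions are the case $L\equiv1$.

**Theorem 7.1.** *For every deterministic algorithm $A$ with lookahead $L$ and every $\varepsilon\in(0,\frac13]$, there is a timer algorithm $B$ without lookahead such that, on every input $\sigma$ of $n$ packets,*
$$B(\sigma)\le(1+3\varepsilon)A(\sigma)+2L(n)/\varepsilon^3.$$

*Proof.* The algorithm $B$ simulates $A$ with a lag. For $j<n$, let $\ell_j$ be the age at time $a_{j+1}$ of the oldest packet that $A$ has not acknowledged before that time. This value is determined by $a_1,\dots,a_{j+L(j)}$. When packet $j_i$ opens its $i$th batch, $B$ sets
$$\Lambda_i=\max\big(\{0\}\cup\{\ell_j:j+L(j)\le j_i\}\big),\qquad D_i=\Lambda_i+\varepsilon i.$$

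Write $A(\sigma)=m_A+\Lambda_A$ and $\bar L=L(n)$, and let $B$ use $m$ batches. Since $\Lambda_i\le\Lambda_A$,
$$B(\sigma)\le(1+\varepsilon)m+\Lambda_A.\tag{4}$$
This proves the theorem if $m<\bar L/\varepsilon^3$, so assume otherwise.

Call $i<m$ *bad* if $A$ sends no acknowledgment in $[s_i,s_{i+1})$. For bad $i$, the index $j=j_{i+1}-1$ satisfies
$$\ell_j\ge s_{i+1}-s_i>\Lambda_i+\varepsilon i.$$
Thus $\Lambda_A>\Lambda_i+\varepsilon i$. Also $\Lambda_{i'}>\Lambda_i+\varepsilon i$ whenever $i+\bar L\le i'\le m$, because then $j+L(j)\le j_{i'}$.

Let $b$ count the bad indices $i\ge\varepsilon m$. At least $b/\bar L$ of them can be chosen pairwise at least $\bar L$ apart. Summing their increments gives $\Lambda_A\ge(b/\bar L)\varepsilon^2m\ge b/\varepsilon$.

Each index that is not bad, including $m$, accounts for a distinct acknowledgment of $A$. Hence $m\le m_A+\varepsilon m+\varepsilon\Lambda_A$. Substituting in (4) and using $\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon\le2$ gives $B(\sigma)\le(1+3\varepsilon)A(\sigma)$. □

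**Corollary 7.2** (Appendix §A.5)**.** *If $L(n)=o(n)$, the optimal deterministic competitive ratio with lookahead $L$ is $\pi^2/6$. Constant lookahead also leaves the optimal randomized ratio against an oblivious adversary unchanged.*

## A Omitted Proofs

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Fix an integer $1\le q\le\sqrt t$. At most $t/(q(q+1))+1$ indices lie in $(t/(q+1),t/q]$. Their gaps are at most $x/q$, so one interval covers any $q+1$ consecutive points among them. They therefore need at most $t/(q(q+1)^2)+2$ intervals. Sum over $q$, and cover the at most $\sqrt t$ remaining points singly. □

*Proof of Lemma 4.2.* Put $t=\lambda d$, $q(i)=\max\{p,\lceil t/i\rceil\}$ and $Q=\lceil\sqrt t\rceil+2$. The gap after $y_i$ exceeds $d/q(i)$. The indices with $q(i)=q$ form a consecutive run, and an interval of length $d$ covers at most $q$ points of that run.

Let $I=\{i\le n:q(i)\le Q\}$. It omits at most $\sqrt t$ indices. Applying Lemma 3.1(b) at the boundaries between runs gives $N\ge\sum_{i\in I}1/q(i)-Q$. Hence
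$$n-pN\le\sqrt t+pQ+\sum_{i\in I}\Big(1-\frac p{q(i)}\Big).$$
Terms with $q(i)=p$ vanish. For $q>p$, at most $t/(q(q-1))+1$ indices have $q(i)=q$. The last sum is therefore at most
$$Q+t\sum_{q\ge2}\frac{1-p/q}{q(q-1)}=Q+(1-p\theta)t.\qquad\square$$

### A.2 Proof of Theorem 5.4

A *closing sequence of width $d>0$* consists of $u=\lceil d/2\rceil$ triples of the form $\{z,z+d/2,z+d\}$. Each triple is preceded by an idle period of length $H\ge d+u$.

**Lemma A.1.** *Suppose a solution has largest delay $\Lambda$ and sends $m'$ acknowledgments from the first packet of the closing sequence onward. Then $\Lambda+m'\ge d+u$. If $\Lambda<H$, then also $m'\ge u$.*

*Proof.* The case $\Lambda\ge H$ is immediate. Otherwise, no batch meets two triples. Each triple needs at least one, two or three acknowledgments according as $\Lambda\ge d$, $d/2\le\Lambda<d$ or $\Lambda<d/2$. The resulting bounds $d+u$, $d/2+2u$ and $3u$ are all at least $d+u$. □

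*Proof of Theorem 5.4.* Fix $\mu\in(0,\lambda)$. For some $C\ge0$, all inputs and predictions satisfy
$$\mathrm{ALG}\le(1+1/\mu)\,\mathrm{OPT}+C.\tag{5}$$
Fix an integer $h>2+\mu(C+1)$. For a large integer $t$, put $d=t/\mu$. The input consists of packets $y_h,\dots,y_t$ with $y_{i+1}-y_i=i/\mu$, followed by a closing sequence of width $d$. Give the algorithm the perfect prediction for this input.

We claim that it acknowledges in every interval $[y_i,y_{i+1})$. Otherwise, let $i$ be the first exception and put $j=i-h+1$. End the input at $y_{i+1}$ and keep the prediction. The algorithm behaves identically before $y_{i+1}$, so its cost is at least
$$j+\frac i\mu=\Big(1+\frac1\mu\Big)(j+1)+\frac{h-2}\mu-1.$$
The shortened input has $\mathrm{OPT}\le j+1$, which contradicts (5).

On the full input, the claim and Lemma A.1 give $\mathrm{ALG}\ge t-h+d+u$. Lemma 4.1 gives $\mathrm{OPT}\le d+u+\theta t+O(\sqrt t)$. Letting $t\to\infty$, the consistency is at least
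$$\frac{3/2+\mu}{3/2+\theta\mu}=\kappa(\mu).$$
Now let $\mu\to\lambda$. □

### A.3 Proofs of the Upper Bound in Theorem 6.1 and of Corollary 6.2

**Lemma A.2.** *For $\alpha,\beta,\gamma\in(0,1]$, there is a family of $k=\big\lceil\ln\frac4{\alpha\beta}\big/\ln(1+\gamma)\big\rceil$ positive nondecreasing sequences with the following property. For all $V>0$ and $x\in[\alpha V,V]$, some member $U$ satisfies*
$$U_i\ge x\ \text{ for } i>\beta V,\qquad U_i\le(1+\gamma)x\ \text{ for } i\le2V.$$

*Proof.* Call the numbers $(1+\gamma)^s$, $s\in\mathbb Z$, *levels*, and divide them into $k$ classes by $s\bmod k$. For each class, let $U_i$ be its least level that is at least $\alpha i/2$.

Given $x$, take a level $y\in[x,(1+\gamma)x]$ and use its class. If $i\le2V$, then $\alpha i/2\le y$, so $U_i\le y$. The preceding level of the class is $y(1+\gamma)^{-k}\le\alpha\beta V/2$. So $U_i\ge y$ when $i>\beta V$. □

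*Proof of the upper bound.* Let $V=\mathrm{OPT}$, and let $d$ be an optimal latency. Apply Lemma A.2 with some $x\ge d$, and use the timers $D_i=U_i$. The batch openings with index above $\beta V$ are more than $d$ apart. There are therefore at most $\beta V+N(d)\le2V$ batches, and
$$\mathrm{ALG}\le N(d)+\beta V+(1+\gamma)x.$$
For small $\varepsilon$, put $M=\ln(1/\varepsilon)$ and $\beta=\varepsilon/M$. We take the union of two families.

- The first has $\alpha=1/M$ and $\gamma=\frac32\varepsilon$, so its size is $(\frac23+o(1))M/\varepsilon$. If $d\ge V/M$, take $x=d$. Then $(1+\gamma)x\le d+\varepsilon V$ by Lemma 3.1(a).
- The second has $\alpha=\varepsilon/2$ and $\gamma=M\varepsilon/2$, so its size is $O(1/\varepsilon)$. If $d<V/M$, take $x=\max\{d,\varepsilon V/2\}\le V/M$. Again $(1+\gamma)x\le d+\varepsilon V$.

Thus $(\frac23+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ algorithms achieve the strict ratio $1+\varepsilon+\varepsilon/M$. For fixed $\xi>\frac23$ and $\varepsilon=\xi\ln k/k$, their number is at most $k$ when $k$ is large. □

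*Proof of Corollary 6.2.* Use Lemma A.2 with $\alpha=\beta=\gamma=\varepsilon$. The advice names a member $U$, which takes $O(\log(1/\varepsilon))$ bits. Run the guarded algorithm of the $\lambda$-schedule $T_i=\min\{T_{i-1}+1/\lambda,U_i\}$. Lemma 5.2 gives the robustness for every member.

For consistency, let $V=\mathrm{OPT}$ and let $c$ be the cap of a pair with zero error. Choose $U$ for $x=\max\{c,\varepsilon V\}$, and put $i_0=\lfloor\varepsilon V\rfloor$. By induction, $T_i\ge\min\{(i-i_0)/\lambda,c\}$ for $i>i_0$. Since $m\le\frac43V$, we also have $T_m\le(1+\varepsilon)x\le c+2\varepsilon V$. Lemma 5.3 bounds the cost by $(\kappa(\lambda)+O(\varepsilon))V+O(\sqrt V)$. Rescaling $\varepsilon$ completes the proof. □

### A.4 Proof of the Lower Bound in Theorem 6.1

*Proof.* Fix $\delta\in(0,\frac18]$, and let $\varepsilon$ be small in terms of $\delta$. Suppose that on every input, one of $k$ given algorithms costs at most $(1+\varepsilon)\mathrm{OPT}+C$, where $C\ge0$. Define
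$$M=\left\lfloor\frac{\ln(\delta^2/(3\varepsilon))}{\ln(1+\delta)}\right\rfloor,\qquad J=\left\lfloor\frac{\delta}{(\frac32+8\delta)\varepsilon}\right\rfloor-2.$$
We show that $k\ge MJ$. Assume for contradiction that $k<MJ$.

**Parameters.** Put
$$x_0=\frac{C+2}{\delta\varepsilon},\qquad x_h=(1+\delta)^hx_0,\qquad R_h=\big\lceil(\tfrac32+7\delta)\varepsilon x_h\big\rceil.$$
Then $R_h\le(\frac32+8\delta)\varepsilon x_h\le3\varepsilon x_h$. For small $\varepsilon$, we obtain
$$\sum_{h<M}R_h\le\delta x_0,\qquad(J+2)R_h\le\delta x_h,\qquad R_{h+1}\le\min\{2R_h,\ x_{h+1}-x_h\}.\tag{6}$$

A *pair of width $x$* consists of two packets at distance $x$. An algorithm *merges* the pair if it sends no acknowledgment from the first arrival until just before the second.

The input consists of pairs followed by a closing sequence. Its number of packets has an upper bound $\bar n$ determined by the parameters above. All pairs and triples are separated by idle periods of length $H>2\bar n+C$. An algorithm with a delay of at least $H$ costs more than $2\,\mathrm{OPT}+C$, so we need only bound the costs of the others. Those algorithms clear each group before the next begins.

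**Stage 1.** For $h=0,\dots,M-1$, send $R_h$ pairs of width $x_h$. Give an algorithm *class $h$* if the widest pair it merges in this stage has width $x_h$. Give it class $-1$ if it merges none. Some class $i\in\{0,\dots,M-1\}$ has fewer than $J$ members. Fix such an $i$, and write $R=R_i$.

**Stage 2.** Let $y_l=x_{i+1}-(l+2)R$ for $1\le l\le J$. By (6), these widths lie in $[x_i,x_{i+1})$. Call an algorithm *fresh* if it has class $i$ and has merged no pair in Stage 2.

In round $l=1,2,\dots$, send pairs of width $y_l$ one at a time, up to $R$ of them. As soon as a fresh algorithm merges one, go to the next round. If no fresh algorithm merges any of the $R$ pairs, end the stage.

Every round except the last uses up a fresh algorithm. The stage therefore ends in some round $l\le J$. Put $d=y_l$.

**Stage 3.** Send a closing sequence of width $d$, with $u=\lceil d/2\rceil$ triples.

**Offline cost.** Let $P$ be the number of pairs, and let $P_{>}$ count those wider than $d$. Latency $d$ gives
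$$\mathrm{OPT}\le W:=d+u+P+P_{>}.$$
By (6), $P\le2\delta x_i$. Hence $W\le\frac32(1+\delta)x_i+1+4\delta x_i\le(\frac32+6\delta)x_i$, and so
$$R\ge\varepsilon W+C+2.\tag{7}$$

**Online cost.** Fix an algorithm whose delays are all below $H$. Let $w$ be the largest width of a pair it merges, or 0 if there is none. Let $X$ count its unmerged pairs of width at most $d$, and let $Y$ count its merged pairs wider than $d$.

It sends at least $P+X+P_{>}-Y$ acknowledgments for the pairs. By Lemma A.1, its latency and its remaining acknowledgments cost at least $\max\{w,d\}+u$. Its cost therefore exceeds $W$ by at least
$$\Delta=\max\{w-d,0\}+X-Y.$$
We show that $\Delta\ge R-1$ in every case.

- *Its class is below $i$.* It merged no Stage 1 pair of width $x_i\le d$, so $X\ge R$. If $Y=0$, we are done. Otherwise $w=y_{l'}$ for some $l'<l$, and $Y\le(l-l')R=w-d$. Thus $\Delta\ge R$.
- *Its class is $i$ and it remains fresh.* Then $Y=0$, and round $l$ gives $X\ge R$.
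- *Its class is $i$ and it stopped being fresh in round $l'<l$.* It merged exactly one pair in that round, because the round ended immediately. So $Y\le1+(l-l'-1)R$, while $w-d=(l-l')R$. Thus $\Delta\ge R-1$.
- *Its class is $h>i$.* Then $w-d=x_h-x_{i+1}+(l+2)R$. By (6),
$$Y\le R_{i+1}+\dots+R_h+(l-1)R\le x_h-x_{i+1}+(l+1)R.$$
Thus $\Delta\ge R$.

By (7), every algorithm costs more than $(1+\varepsilon)\mathrm{OPT}+C$, a contradiction. Hence, as $\varepsilon\to0$,
$$k\ge MJ\ge(1-o(1))\,\frac{\ln(1/\varepsilon)}{(\frac32+8\delta)\,\varepsilon}.$$
Given $0<\xi<\frac23$, choose $\delta$ with $(\frac32+8\delta)\xi<1$. For $\varepsilon=\xi\ln k/k$ and large $k$, the last inequality fails. Therefore $\mathrm{CR}_k\ge1+\xi\ln k/k$ for all large $k$. □

### A.5 Proof of Corollary 7.2

*Proof.* Albers & Bals (2005) attain $\pi^2/6$ without lookahead. For the lower bound, convert $A$ into $B$ by Theorem 7.1. We need hard inputs on which $B$ costs at least $n$, so we include a short version of their adversary argument.

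Release each packet one time unit after the previous timer of $B$ expires, so that $a_{i+1}=a_i+D_i+1$. Let $\sigma_n$ consist of the first $n$ packets. Then $B(\sigma_n)\ge n+D_n$. Put $z=\limsup_n D_n/n$.

- If $z\ge1-\theta$, then $\mathrm{OPT}(\sigma_n)\le n$ gives $\limsup_n B(\sigma_n)/\mathrm{OPT}(\sigma_n)\ge2-\theta=\pi^2/6$.
- If $z<1-\theta$, fix $z'>z$. From some index on, $a_{i+1}-a_i\le z'i$. Lemma 4.1, with $t=n$ and $x=z'n$, gives $\mathrm{OPT}(\sigma_n)\le(z'+\theta)n+o(n)$. Letting $z'\to z$, the upper limit of the ratio is at least $(1+z)/(z+\theta)\ge2-\theta$.

Since $B(\sigma_n)\ge n$ and $L(n)=o(n)$, Theorem 7.1 gives
$$A(\sigma_n)\ge(1-o(1))\,\frac{B(\sigma_n)}{1+3\varepsilon}.$$
These costs tend to infinity, so the ratio of $A$ is at least $\pi^2/(6(1+3\varepsilon))$. Let $\varepsilon\to0$.

For a randomized algorithm with constant lookahead, apply Theorem 7.1 to each outcome of its random bits and take expectations. The additive term is then a constant, and $\varepsilon$ is arbitrary. □
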